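# No Finite-Letter Formula with Attack-Independent Test Channels Approximates the Two-User Public Embedding Capacity Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Two users hide independent messages in separate covertexts, and a decoder without the covertexts observes the output of a multiple-access attack channel. The inner and outer bounds of Zhong, Wang, Alajaji and Linder for this system apply the same three inequalities to two different classes of test channels. We ask whether some other class makes the inequalities exact, and show that no class chosen independently of the attack does, even for independent covertexts.

More generally, consider a bound in which the attack enters only through a fixed number of output entropies, taken over a fixed number of letters and conditioned on variables generated before the attack. For more than one letter, assume that the bound is Lipschitz in these entropies. Whatever its auxiliary alphabets, every such inner or outer bound misses the symmetric capacity of suitable systems by an arbitrarily large factor and an arbitrarily large gap.

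The proof uses a family of attacks whose zero-distortion capacity region we determine exactly. We also characterize the finite-alphabet systems whose capacity region is trivial.

## 1 Introduction

For one user and a fixed memoryless attack, the capacity of public information embedding is given by the Gelfand–Pinsker formula with a distortion constraint [2], [3]. Zhong, Wang, Alajaji and Linder [1] studied the version in which two covertexts are marked separately and pass through a multiple-access attack channel (MAAC); see also [4]. Their inner and outer bounds have an unusual feature: they consist of the same three inequalities. In the inner bound the test channel must factor between the users, and in the outer bound it is arbitrary.

This suggests that the inequalities are right and that only the class of test channels remains to be found. The class might be hard to describe. It might also need auxiliary alphabets of unbounded size, a possibility that [1] raises for the outer bound. In this paper we ask whether such a class exists at all.

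Our main result (Theorem 1) shows that it does not, if the class is chosen without reference to the attack. For any $k$, $\ell$ and $\epsilon$, we construct independent covertexts and an attack of sum capacity at least $1/\epsilon$ with the following property. Take any $k$ conditional output entropies of $\ell$-letter test channels that meet the distortion constraints. Then a second attack, of sum capacity at most $\epsilon$, reproduces all $k$ values to within $\epsilon$, and exactly when $\ell=1$. Hence adding a fixed number of auxiliary variables, rate inequalities or letters does not give even a constant-factor approximation (Corollary 1). Definition 3 specifies the formulas that are covered.

The main difficulty is to find attacks whose capacity can be controlled at every block length. We use an attack that shows the decoder the input of one user, masked by the covertext of the other. A random switch selects the user and the number of bits shown. Its zero-distortion sum capacity is a quadratic function of the law of the switch (Theorem 2), which is strictly concave in many directions. A single-letter output entropy, apart from the entropy of the switch itself, is affine in that law. We can therefore keep $k$ entropies fixed while moving to an attack with almost no capacity. For $\ell$ letters, we make the useful positions so rare that a short block seldom contains two of them.

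We also give a single-letter criterion for a finite-alphabet system, with arbitrarily correlated covertexts, to have a trivial capacity region (Theorem 3). It identifies systems that have positive capacity although the inner bound of [1] contains no positive rate.

The closest earlier work is that of Philosof and Zamir [5]. Using linear codes in the manner of Körner and Marton [6], they showed that the random binning region is strictly suboptimal for a binary doubly dirty multiple-access channel. Padakandla and Pradhan [7] then obtained larger single-letter regions from coset codes, and Shirani and Pradhan [8] studied the suboptimality of single-letter code ensembles in networks. These works improve on particular regions or ensembles, whereas our result applies to every formula of the type described above. Our achievability scheme is a two-letter linear code that uses the alignment idea of [5], [6]. That a flagged mixture of two useless channels can be useful is known for quantum capacity from Smith and Yard [14].

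The general question of which regions have single-letter formulas goes back to Körner [9]. Agarwal [10] used uncomputability to exclude formulas with fixed alphabets for finite-state channels, and uncomputability is now known for several memoryless networks; see [11] and its references. Such arguments do not settle our question, since a union over an arbitrary class with unbounded alphabets need not be computable. In the other direction, Li [12] gave single-letter descriptions with alternating quantifiers, and [13] reports a description of the broadcast capacity region with unrestricted auxiliary alphabets. A nonexistence theorem must therefore say precisely which formulas it concerns.

Section 2 contains the definitions and results. Theorem 1 and its corollary are proved in Section 3, and Section 4 discusses their scope. Theorems 2 and 3 are proved in the Appendix.

## 2 Problem Formulation and Main Results

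All alphabets are finite, logarithms have base 2, and $h$ is the binary entropy function. The covertext pairs $(U_{1t},U_{2t})$ are i.i.d. with law $Q$. The messages $M_1,M_2$ are uniform and are independent of each other and of the covertexts. Embedder $i$ sends $X_i^n=f_i(M_i,U_i^n)$ into a memoryless MAAC $W(y|x_1,x_2)$, and the decoder estimates both messages from $Y^n$. The distortion measures $d_i:\mathcal U_i\times\mathcal X_i\to[0,\infty)$ extend additively to sequences.

**Definition 1.** The *embedding capacity region* $\mathcal R_W(D_1,D_2)$ is the closure of the set of nonnegative rate pairs attained by codes with vanishing average error probability and
$$\limsup_{n\to\infty}\tfrac1n\mathbb E\,d_i(U_i^n,X_i^n)\le D_i,\qquad i=1,2.$$
The *symmetric rate* of a set $\mathcal A\subseteq\mathbb R_+^2$ is $\rho(\mathcal A)=\sup_{R\in\mathcal A}\min(R_1,R_2)$, with $\rho(\emptyset)=0$.

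The bounds of [1] use the inequalities
$$R_1<I(T_1;T_2,Y)-I(U_1;T_1),\tag{1}$$
$$R_2<I(T_2;T_1,Y)-I(U_2;T_2),\tag{2}$$
$$R_1+R_2<I(T_1,T_2;Y)-I(U_1,U_2;T_1,T_2).\tag{3}$$
The inner bound ranges over kernels $P_{T_1X_1|U_1}P_{T_2X_2|U_2}$, and the outer bound over all kernels $P_{T_1T_2X_1X_2|U_1U_2}$. Both impose the distortion constraints. We now define a much larger family of bounds.

**Definition 2.** An *$\ell$-letter test channel* is a kernel $P_{TX_1^\ell X_2^\ell|U_1^\ell U_2^\ell}$, where $T$ collects all auxiliary variables and has a finite alphabet of any size. It *meets* $(D_1,D_2)$ if $\mathbb E\,d_i(U_i^\ell,X_i^\ell)\le\ell D_i$ for $i=1,2$. Let $Y^\ell$ be obtained by passing $(X_1^\ell,X_2^\ell)$ through $W$. An *output term* of the test channel is a function of the attack of the form
$$\eta(W)=H(Y_{\mathcal I}\mid V),$$
where $\mathcal I\subseteq\{1,\dots,\ell\}$ and $V$ is a function of $(T,U_1^\ell,U_2^\ell,X_1^\ell,X_2^\ell)$.

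Since $H(V,Y_{\mathcal I})=H(V)+H(Y_{\mathcal I}|V)$, every entropy or mutual information of these variables is a linear combination of output terms plus a quantity that does not depend on $W$.

**Definition 3.** A *setting* consists of the alphabets, $Q$, the distortion measures and the levels $(D_1,D_2)$. It does not include $W$. A *finite-letter formula* $\mathcal F$ has fixed constants $\ell,k,\Lambda$ and assigns to each setting an arbitrary collection of *cells*. A cell consists of

- an $\ell$-letter test channel that meets $(D_1,D_2)$,
- a vector $\boldsymbol\eta$ of $k$ of its output terms, and
- a map $\Gamma$ from $\mathbb R^k$ to subsets of $\mathbb R^2$.

If $\ell=1$, the map $\Gamma$ is arbitrary and we put $\Lambda=0$. If $\ell\ge2$, we require
$$R\in\Gamma(z)\quad\Longrightarrow\quad R-\Lambda\|z-z'\|_\infty(1,1)\in\Gamma(z')\quad\text{for all } z'.\tag{4}$$
To obtain the region $\mathcal F_W(D_1,D_2)$, take the union of the sets $\Gamma(\boldsymbol\eta(W))$ over all cells, form its closure or its closed convex hull (the formula specifies which), and intersect with $\mathbb R_+^2$.

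**Remark 1.** For any class of test channels that meet the distortion levels and are chosen independently of $W$, inequalities (1)–(3) define a formula with $\ell=1$ and $k=4$. The terms are $H(Y)$, $H(Y|T_1)$, $H(Y|T_2)$ and $H(Y|T_1,T_2)$. The finite-field coset-code regions of [7] are also formulas with $\ell=1$. When $\ell=1$, the map $\Gamma$ can impose any side conditions on the $k$ entropies, such as Markov chains involving $Y$.

For general $\ell$, condition (4) holds for every fixed finite list of inequalities
$$\alpha R_1+\beta R_2\le g+\sum_r\lambda_r\eta_r,\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0,$$
where $\alpha,\beta,\lambda_r$ are constants and $g$ is any function of the setting and the test channel. Some restriction on the role of $W$ is unavoidable, since cells that depended on $W$ could simply list the capacity region.

Our main results follow.

**Theorem 1 (Indistinguishable attacks).** *Let $k,\ell\ge1$ and $0<\epsilon\le1$. There are alphabets, independent covertexts, $\{0,1\}$-valued distortion measures, a level $D>0$ and a MAAC $W_0$ with the following properties.*

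*(a) $\mathcal R_{W_0}(0,0)$ contains every nonnegative pair with $R_1+R_2\le1/\epsilon$.*

*(b) Let $\eta_1,\dots,\eta_k$ be output terms, each belonging to some $\ell$-letter test channel that meets $(D,D)$. Then there is a MAAC $W'$ on the same alphabets such that every pair in $\mathcal R_{W'}(D,D)$ has $R_1+R_2\le\epsilon$, and*
$$|\eta_r(W')-\eta_r(W_0)|\le\epsilon,\qquad r=1,\dots,k.$$
*If $\ell=1$, then $\eta_r(W')=\eta_r(W_0)$ for all $r$.*

**Corollary 1.** *Let $\mathcal F$ be a finite-letter formula in the sense of Definition 3, and let $K>1$.*

*(i) Suppose that $\mathcal F_W(D_1,D_2)\subseteq\mathcal R_W(D_1,D_2)$ for all systems with independent covertexts. Then some such system, with positive distortion levels, has $\rho(\mathcal F_W)\le1/K$ and $\rho(\mathcal R_W)\ge K$.*

*(ii) Suppose that $\mathcal R_W(D_1,D_2)\subseteq\mathcal F_W(D_1+\delta,D_2+\delta)$ for all $\delta>0$ and all systems with independent covertexts. Then some such system, with positive distortion levels, has $\rho(\mathcal R_W)\le1/K$ and $\rho(\mathcal F_W)\ge K$.*

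In particular, no such formula equals the capacity region for all systems. The slack $\delta$ in (ii) accommodates the form in which [1] states its outer bounds.

We next describe the attacks behind these results.

**Definition 4.** Let $N\ge1$, and let $\pi$ be a distribution on $\{-N,\dots,N\}$. In the *cross-masking system*, $U_1$ and $U_2$ are independent and uniform on $\{0,1\}^N$. The stegotext $X_i=(S_i,A_i)$ consists of two $N$-bit words, and $d_i=\mathbf 1\{S_i\ne U_i\}$. Put
$$Z^+=A_1\oplus S_2,\qquad Z^-=S_1\oplus A_2.$$
Let $Z(j)$ be the first $j$ bits of $Z^+$ if $j>0$, the first $|j|$ bits of $Z^-$ if $j<0$, and the empty word if $j=0$. The attack draws $J\sim\pi$ independently of its inputs and outputs $Y=(J,Z(J))$.

**Theorem 2 (Cross-masking capacity region).** *For the cross-masking system, $\mathcal R_W(0,0)$ is the set of nonnegative pairs with $R_1+R_2\le C(\pi)$, where*
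$$C(\pi)=\sum_{r=1}^N\Pr(J\ge r)\Pr(J\le-r)=\sum_{j,j'\ge1}\pi(j)\pi(-j')\min(j,j').\tag{5}$$

Finally, consider an arbitrary system. Discard covertext letters of probability zero, and assume that $D_i\ge D_i^{\min}:=\mathbb E\min_xd_i(U_i,x)$, since otherwise no code meets the constraint. Call $x_i$ *usable* for $u_i$ if $D_i>D_i^{\min}$ or if $x_i$ minimizes $d_i(u_i,\cdot)$. A map from covertext words to stegotext words is usable if each output letter is usable for the corresponding covertext letter.

**Definition 5.** Embedder 1 is *inert* if, whenever $Q(u_1,u_2)>0$ and $x_2$ is usable for $u_2$, the law $W(\cdot|x_1,x_2)$ is the same for all $x_1$ usable for $u_1$. It is *masked* if, for every $u_1$ and every usable map $s_2:\mathcal U_2\to\mathcal X_2$, the law
$$\sum_{u_2}Q(u_2|u_1)\,W(\cdot|x_1,s_2(u_2))$$
is the same for all $x_1$ usable for $u_1$. The definitions for embedder 2 are symmetric.

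**Theorem 3 (Zero capacity).** *Let $D_i\ge D_i^{\min}$ for $i=1,2$.*

*(a) $\mathcal R_W(D_1,D_2)=\{(0,0)\}$ if and only if both embedders are masked and at least one is inert.*

*(b) If both embedders are masked, the right side of (3) is at most zero for every kernel $P_{T_1X_1|U_1}P_{T_2X_2|U_2}$ that meets $(D_1,D_2)$.*

**Remark 2.** A multiple-access channel with inputs $A_i$ and states $U_i$, each known noncausally to its own encoder, is an embedding system with $X_i=(S_i,A_i)$ and the constraint $S_i=U_i$. At zero distortion, the codes in our proofs satisfy this constraint exactly. Theorems 2 and 3 therefore also hold for that model.

**Example.** Take the cross-masking system at zero distortion with $N=1$, $\pi(1)=p$ and $\pi(-1)=1-p$. Its capacity region is
$$R_1+R_2\le p(1-p).$$
The attacks with $p=0$ and $p=1$ have capacity zero, while their equal mixture has sum capacity $1/4$.

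Both embedders are masked, so the inner bound of [1] contains no positive rate for any $p$. The outer bound contains the triangle $R_1+R_2\le1$ for every $p$. To see this, take $T_1=T_2=T$ to be a fair bit independent of the covertexts, with $A_1=U_2\oplus T$ and $A_2=U_1\oplus T$.

Looking ahead is essential here. If $S_i=U_i$ and each $A_{it}$ depends only on $M_i$ and on that user's covertext up to time $t$, every output bit is masked by a fresh fair bit. Then $Y^n$ is independent of the messages.

## 3 Proof of Theorem 1

We need two facts about the cross-masking system. Throughout, $M=(M_1,M_2)$.

**Lemma 1.** *Fix times $s\ne t$. Let embedder $i$ send $S_i=U_i$ at both times, together with*
$$A_{is}=U_{it}\oplus G_{is},\qquad A_{it}=U_{is}\oplus G_{it}.\tag{6}$$
*Suppose that one embedder sets its two payload words $G_{is},G_{it}$ to zero, and that the other uses a uniform pair $G$ independent of the covertexts. Then $I(G;Y_s,Y_t)\ge2C(\pi)$.*

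*Proof.* The covertexts cancel in the sums
$$Z_s^+\oplus Z_t^-=G_{1s}\oplus G_{2t},\qquad Z_t^+\oplus Z_s^-=G_{1t}\oplus G_{2s}.$$
If $(J_s,J_t)$ equals $(j,-j')$ or $(-j',j)$ with $j,j'\ge1$, the decoder thus learns $\min(j,j')$ specified bits of $G$. The switches are independent of each other and of $G$, so averaging gives the claim. $\square$

**Lemma 2.** *Let $M_1,M_2$ be arbitrary finite random variables such that $M_1,M_2,U_1^n,U_2^n$ are independent. If $X_i^n=f_i(M_i,U_i^n)$ and both average distortions are at most $D\le1/2$, then*
$$I(M;Y^n)\le n\,[\,C(\pi)+h(D)+ND\,].$$

Lemma 2 is proved in Appendix A.

### 3.1 Outline of Proof

We construct attacks $W_\theta$ indexed by $\theta\in[-1,1]^m$. The capacity is large at $\theta=0$, and it is small whenever all but $k$ coordinates of $\theta$ equal $\pm1$. On the whole cube, every output term is within $\epsilon$ of its first-order expansion at $0$. Setting the $k$ linear parts to zero leaves a polytope, and any vertex of this polytope gives the attack $W'$.

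### 3.2 System Design

*Parameters.* Put
$$\kappa=\frac{\epsilon}{2k+2},\qquad b=\Big\lceil\frac{280\,\ell^2}{\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{55\,b^3}{\epsilon\kappa}\Big\rceil,\qquad L=8m+1,\qquad N=L^{2m}.$$
Then
$$55\,b^3/\epsilon\le\kappa m\le56\,b^3/\epsilon.\tag{7}$$
Choose $D\in(0,1/2)$ so small that
$$2\ell D\le b^{-4},\qquad 3h(D)+ND\le\epsilon/2.\tag{8}$$

*The switch.* For $p=1,\dots,m$, let $w_p=L^{2p}$ and $c_p=\sqrt\kappa\,L^{-p}$. Then $2\sum_pc_p<1$, and
$$c_pc_q\min(w_p,w_q)=\kappa L^{-|p-q|},\qquad\sum_{p\ne q}L^{-|p-q|}\le\frac{2m}{L-1}=\frac14.\tag{9}$$
For $\theta\in[-1,1]^m$, define
$$\pi_\theta(w_p)=c_p(1+\theta_p),\qquad\pi_\theta(-w_p)=c_p(1-\theta_p),\qquad\pi_\theta(0)=1-2\sum_pc_p.$$
By (5) and (9), $C(\pi_\theta)=\kappa\sum_{p,q}(1+\theta_p)(1-\theta_q)L^{-|p-q|}$. Hence
$$C(\pi_0)\ge\kappa m,\qquad C(\pi_\theta)\le\kappa\Big(1+\sum_p(1-\theta_p^2)\Big).\tag{10}$$
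Also,
$$H(\pi_0)-H(\pi_\theta)=\sum_p2c_p\Big[1-h\Big(\frac{1+\theta_p}2\Big)\Big]\in[0,1].$$
We may therefore choose a binary random variable $\Xi$, with a law depending on $\theta$, such that $H(\pi_\theta)+H(\Xi)=H(\pi_0)$.

*Covertexts and stegotexts.* We add a flag to each letter of the cross-masking system. Covertext $i$ is $(U_i,B_i)$, where $B_i$ is a bit with $\Pr(B_i=1)=1/b$, and $U_1,U_2,B_1,B_2$ are independent. Stegotext $i$ is $(S_i,A_i,\hat B_i)$, and
$$d_i=\mathbf 1\{(S_i,\hat B_i)\ne(U_i,B_i)\}.$$

*The attack $W_\theta$.* Let
$$O(j)=\begin{cases}(\hat B_1,\hat B_2,Z(j))&\text{if }\hat B_1=\hat B_2=1,\\(\hat B_1,\hat B_2)&\text{otherwise.}\end{cases}$$
Note that $O(0)$ consists of the two flags and is a function of every $O(j)$. The attack draws $J\sim\pi_\theta$ and $\Xi$, independently of each other and of its inputs, and outputs
$$Y=(J,\Xi,O(J)).$$
The alphabets do not depend on $\theta$. The attack $W_0$ of the theorem is the one with $\theta=0$.

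### 3.3 Bounding the Capacity Region

*Lower bound at $\theta=0$.* Divide time into frames, each made of two blocks of length $b$. Both embedders always send $(S_i,\hat B_i)=(U_i,B_i)$, so the distortion is zero. In each block of a frame, embedder $i$ looks for the first position with $B_i=1$. If it finds one in both blocks, it applies (6) at these two positions. All its other words $A_i$ are zero.

In a given block, the two embedders select the same position with probability
$$\sum_{s=1}^b b^{-2}(1-1/b)^{2(s-1)}\ge\frac1{e^2b},$$
because $(1-1/b)^{b-1}\ge1/e$. They therefore agree in both blocks with probability at least $e^{-4}b^{-2}$. The decoder sees all flags, so it knows whether and where this happens. The flags are independent of the payload, the words $U_i$ and the switches.

Let one embedder carry a uniform payload $G$ and let the other use zeros. By Lemma 1, the mutual information between $G$ and the output of a frame is at least $2C(\pi_0)e^{-4}b^{-2}$. Successive frames form a memoryless channel with input $G$. By (7), (10) and $e^4<55$, either user alone can achieve the rate
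$$\frac{C(\pi_0)}{e^4b^3}\ge\frac{\kappa m}{55\,b^3}\ge\frac1\epsilon.$$
Time sharing proves part (a).

*Upper bound for every $\theta$.* Consider a code whose average distortions are at most $D'\le1/2$. Write $\bar Y=(J,Z(J))$, $B=(B_1^n,B_2^n)$ and $\hat B=(\hat B_1^n,\hat B_2^n)$. The output $Y^n$ is a function of $(\bar Y^n,\hat B,\Xi^n)$, and $\Xi^n$ is independent of $(M,\bar Y^n,B,\hat B)$. Since $M$ is independent of $B$,
$$I(M;Y^n)\le I(M;\bar Y^n,B)+H(\hat B|B)\le I(M,B;\bar Y^n)+2n\,h(D').$$
Apply Lemma 2 with $(M_i,B_i^n)$ in place of $M_i$, use Fano's inequality, and let $D'\downarrow D$. By (8), every pair in $\mathcal R_{W_\theta}(D,D)$ satisfies
$$R_1+R_2\le C(\pi_\theta)+3h(D)+ND\le C(\pi_\theta)+\epsilon/2.\tag{11}$$

### 3.4 Bounding the Output Terms

Fix an output term $H(Y_{\mathcal I}|V)$ of an $\ell$-letter test channel that meets $(D,D)$, and let $\Phi(\theta)$ be its value under $W_\theta$. For a vector $\mathbf j=(j_t)_{t\in\mathcal I}$ of switch values, put
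$$\varphi(\mathbf j)=H\big((O_t(j_t))_{t\in\mathcal I}\mid V\big).$$
This number is determined by the test channel and does not depend on $\theta$. By the choice of $\Xi$,
$$\Phi(\theta)=|\mathcal I|\,H(\pi_0)+\sum_{\mathbf j}\varphi(\mathbf j)\prod_{t\in\mathcal I}\pi_\theta(j_t).\tag{12}$$
Thus $\Phi$ is a polynomial, and it is affine if $\ell=1$. We claim that for all $\theta\in[-1,1]^m$,
$$|\Phi(\theta)-\Phi(0)-\langle\nabla\Phi(0),\theta\rangle|\le\epsilon.\tag{13}$$

Write $\pi_{\tau\theta}=\pi_0+\tau\nu$ for $0\le\tau\le1$. The signed measure $\nu$ has total mass zero, with $\nu(0)=0$ and $|\nu(\pm w_p)|\le c_p$. Differentiating (12) gives
$$\frac{d^2}{d\tau^2}\Phi(\tau\theta)=\sum_{s\ne t}\ \sum_{\mathbf j}\varphi(\mathbf j)\,\nu(j_s)\nu(j_t)\prod_{r\ne s,t}\pi_{\tau\theta}(j_r),\tag{14}$$
where $(s,t)$ runs over ordered pairs of distinct elements of $\mathcal I$.

Fix $s$, $t$ and the values $j_r$ for $r\ne s,t$. Write $\varphi(x,y)$ for the value at $j_s=x$, $j_t=y$. Since $\nu$ has mass zero, we may replace $\varphi(x,y)$ in (14) by
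$$\varphi(x,y)-\varphi(x,0)-\varphi(0,y)+\varphi(0,0)=-I\big(O_s(x);O_t(y)\mid V,O_s(0),O_t(0),(O_r(j_r))_{r\ne s,t}\big).$$

The conditioning includes the four stegotext flags at times $s$ and $t$. Unless all four equal 1, one of the two arguments of the mutual information is conditionally constant. If all four equal 1, the conditional mutual information is at most $\min(|x|,|y|)$.

The four covertext flags all equal 1 with probability $b^{-4}$. By the distortion constraint, each user alters a flag at time $s$ or $t$ with probability at most $\ell D$. So the four stegotext flags all equal 1 with probability at most $b^{-4}+2\ell D\le2b^{-4}$. The mixed difference above therefore has absolute value at most $2b^{-4}\min(|x|,|y|)$.

By (9),
$$\sum_{x,y}|\nu(x)|\,|\nu(y)|\min(|x|,|y|)\le4\kappa\Big(m+\frac14\Big)\le5\kappa m.$$
Hence (14) has absolute value at most $10\,\ell^2\kappa m/b^4$. By Taylor's theorem and (7), the left side of (13) is at most
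$$\frac{5\ell^2\kappa m}{b^4}\le\frac{280\,\ell^2}{\epsilon b}\le\epsilon.$$
This proves (13).

Now let $\Phi_1,\dots,\Phi_k$ correspond to the $k$ given output terms. We use the linear algebra that underlies the usual support lemma, applied here to the attack. The polytope
$$\{\theta\in[-1,1]^m:\ \langle\nabla\Phi_r(0),\theta\rangle=0\text{ for }r=1,\dots,k\}$$
contains $0$, so it has a vertex $\theta^*$. At most $k$ coordinates of $\theta^*$ lie in $(-1,1)$. Otherwise some nonzero vector supported on those coordinates would satisfy the $k$ equations, and $\theta^*$ could be moved in both directions along it.

Put $W'=W_{\theta^*}$. By (10), $C(\pi_{\theta^*})\le\kappa(k+1)=\epsilon/2$, so (11) bounds the sum rate by $\epsilon$. By (13), each output term changes by at most $\epsilon$. If $\ell=1$, the terms are affine and do not change at all. This proves part (b). $\square$

### 3.5 Proof of Corollary 1

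Let $\ell,k,\Lambda$ be the constants of $\mathcal F$. Apply Theorem 1 with $3k$ in place of $k$, and evaluate all regions at the levels $(D,D)$.

Let $R\in\mathcal F_{W_0}$. By Carathéodory's theorem, $R$ is within $\epsilon$, in each coordinate, of a convex combination $R'$ of at most three points, each lying in the set $\Gamma(\boldsymbol\eta(W_0))$ of some cell. If $\mathcal F$ takes no convex hull, we use a single point. Let $W'$ be the attack supplied by Theorem 1 for the output terms of these cells.

If $\ell=1$, the same points lie in the same cells under $W'$. If $\ell\ge2$, condition (4) shows that they do so after each is lowered by at most $\Lambda\epsilon$ in both coordinates. The corresponding convex combination either belongs to $\mathcal F_{W'}$ or has a negative coordinate. Since $\rho\ge0$, in both cases
$$\rho(\mathcal F_{W'})\ge\min(R_1,R_2)-(\Lambda+1)\epsilon,\qquad\text{while}\qquad\rho(\mathcal R_{W'})\le\epsilon/2.\tag{15}$$

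Under the hypothesis of (i), $\rho(\mathcal F_{W'})\le\rho(\mathcal R_{W'})$. As $R$ was arbitrary, (15) gives $\rho(\mathcal F_{W_0})\le(\Lambda+2)\epsilon$. On the other hand, $\rho(\mathcal R_{W_0})\ge1/(2\epsilon)$.

Under the hypothesis of (ii), Theorem 1(a) allows the choice $R_1=R_2=1/(2\epsilon)$. Then (15) gives $\rho(\mathcal F_{W'})\ge1/(2\epsilon)-(\Lambda+1)\epsilon$.

Taking $\epsilon$ small enough proves both statements. $\square$

## 4 Concluding Remarks

The gap between the bounds of [1] cannot be closed by an attack-independent choice of test channels. For suitable systems, a fixed number of output entropies over a fixed number of letters cannot distinguish very large capacity from almost none, exactly for one letter and up to a small error for several. By contrast, whether the capacity is zero has a single-letter answer, and a two-letter inner code gives a positive rate whenever any code does.

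Corollary 1 concerns only the formulas of Definition 3. It does not cover a number of terms that grows with the alphabets, auxiliary variables generated from $Y$, constraints that refer directly to the transition probabilities of the attack, or alternating quantifiers as in [12]. For $\ell\ge2$, it also does not cover side conditions that violate (4).

Our systems have very large alphabets, and part of each stegotext can be altered at no cost. We do not know whether a formula as in Definition 3 can be exact when the distortion is restricted to Hamming distortion on a common alphabet.

## Appendix

### A. Proof of Theorem 2

The two expressions in (5) agree because $\min(j,j')$ counts the integers $r\ge1$ with $r\le j$ and $r\le j'$. For achievability, apply (6) to consecutive disjoint pairs of letters. By Lemma 1 and the channel coding theorem, either user alone can achieve $C(\pi)$ with no distortion. Time sharing gives the triangle. The converse follows from Fano's inequality and Lemma 2, with $D\to0$. It remains to prove that lemma.

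*Proof of Lemma 2.* Index the bits by $\Omega=\{1,\dots,n\}\times\{1,\dots,N\}$. For fixed $E,F\subseteq\Omega$, put
$$g(E,F)=H(Z_E^+,Z_F^-\mid M).$$
At time $t$, the decoder sees the bits of $Z^+$ indexed by $\mathsf E_t=\{(t,r):1\le r\le J_t\}$ and the bits of $Z^-$ indexed by $\mathsf F_t=\{(t,r):1\le r\le-J_t\}$. Let $\mathsf E=\bigcup_t\mathsf E_t$ and $\mathsf F=\bigcup_t\mathsf F_t$. The switches are independent of the messages and the inputs, so
$$I(M;Y^n)=I(M;Y^n|J^n)\le\mathbb E\big[\,|\mathsf E|+|\mathsf F|-g(\mathsf E,\mathsf F)\,\big].\tag{16}$$

*Step 1: fixed sets.* Put $\gamma=h(D)+ND$. Fano's inequality at each letter, with the concavity of $h$, gives $H(U_i^n|S_i^n)\le n\gamma$. Since $A_1^n$ is a function of $(M,U_1^n)$,
$$g(E,F)\ge H(Z_E^+|M,U_1^n)=H(S_{2,E}|M,U_1^n)\ge H(U_{2,E}|M,U_1^n)-n\gamma=|E|-n\gamma.$$
By symmetry,
$$g(E,F)\ge\max(|E|,|F|)-n\gamma.\tag{17}$$

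*Step 2: making the two sets independent.* Let $\tilde{\mathsf F}$ be defined from an independent copy $\tilde J^n$ of $J^n$. We claim that
$$\mathbb E\,g(\mathsf E,\mathsf F)\ge\mathbb E\,g(\mathsf E,\tilde{\mathsf F}).\tag{18}$$
Replace $\mathsf F_t$ by $\tilde{\mathsf F}_t$ for one $t$ at a time. Condition on both switches at all other times, and let $g_t(e,f)$ be $g$ as a function of the two sets at time $t$. Submodularity of entropy gives
$$g_t(e,f)\le g_t(e,\emptyset)+g_t(\emptyset,f)-g_t(\emptyset,\emptyset),$$
with equality when $e$ or $f$ is empty. One of $\mathsf E_t,\mathsf F_t$ is always empty, and $\tilde{\mathsf F}_t$ has the law of $\mathsf F_t$. Therefore
$$\mathbb E\,g_t(\mathsf E_t,\mathsf F_t)=\mathbb E\,g_t(\mathsf E_t,\emptyset)+\mathbb E\,g_t(\emptyset,\tilde{\mathsf F}_t)-g_t(\emptyset,\emptyset)\ge\mathbb E\,g_t(\mathsf E_t,\tilde{\mathsf F}_t).$$
This proves (18).

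*Step 3: passing to level sets.* We use the entropy case of a standard inequality for the Lovász extension [15], whose proof is short. Let $(Z_v)_{v\in\Omega}$ and $V$ be random variables, and put $\psi(E)=H(Z_E|V)$. Let a random set $\mathsf E$ contain $v$ with probability $a_v$, and order $\Omega$ by decreasing $a_v$. The chain rule gives $\psi(E)\ge\sum_{v\in E}H(Z_v|Z_{<v},V)$, with equality for initial segments. Hence
$$\mathbb E\,\psi(\mathsf E)\ge\sum_va_vH(Z_v|Z_{<v},V)=\int_0^1\psi(\{v:a_v>\alpha\})\,d\alpha.\tag{19}$$

Now put $a_r^+=\Pr(J\ge r)$ and $a_r^-=\Pr(J\le-r)$, and define
$$E^\alpha=\{(t,r):a_r^+>\alpha\},\qquad F^\beta=\{(t,r):a_r^->\beta\}.$$
For fixed $F$ we have $g(E,F)=H(Z_F^-|M)+H(Z_E^+|Z_F^-,M)$, and a symmetric identity holds for fixed $E$. Since $\mathsf E$ and $\tilde{\mathsf F}$ are independent, we may apply (19) to each argument in turn:
$$\mathbb E\,g(\mathsf E,\tilde{\mathsf F})\ge\int_0^1\!\!\int_0^1g(E^\alpha,F^\beta)\,d\alpha\,d\beta.\tag{20}$$

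Moreover, $\mathbb E|\mathsf E|=\int_0^1|E^\alpha|\,d\alpha$ and $\mathbb E|\mathsf F|=\int_0^1|F^\beta|\,d\beta$. Combining (16), (17), (18) and (20) yields
$$I(M;Y^n)\le\int_0^1\!\!\int_0^1\min(|E^\alpha|,|F^\beta|)\,d\alpha\,d\beta+n\gamma.$$
Both sequences $a_r^\pm$ are nonincreasing in $r$. The integrand is therefore $n$ times the number of $r$ with $a_r^+>\alpha$ and $a_r^->\beta$. Its integral is $n\sum_ra_r^+a_r^-=nC(\pi)$. $\square$

### B. Proof of Theorem 3

*Part (a), sufficiency.* By symmetry, suppose that embedder 1 is masked and embedder 2 is inert. Fix usable maps $s_i:\mathcal U_i\to\mathcal X_i$.

First consider a code that sends only usable letters. By inertness, the law of $Y^n$ given $(M,U_1^n,U_2^n)$ is $\prod_tW(\cdot|x_{1t},s_2(u_{2t}))$. Averaging over $U_2^n$ given $(M,U_1^n)$ gives
$$\prod_t\sum_{u_2}Q(u_2|u_{1t})\,W(\cdot|x_{1t},s_2(u_2)).$$
Since embedder 1 is masked, this depends only on $u_1^n$. Hence $I(M;Y^n)=0$.

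Now take any sequence of codes that meets the distortion levels. An unusable letter can occur only if $D_i=D_i^{\min}$, and it then exceeds the minimum distortion for that covertext letter by at least a fixed positive amount. The expected fraction of unusable letters therefore tends to zero. Replace each of them by $s_i(U_{it})$, and couple the new output $\tilde Y^n$ with $Y^n$ so that they agree wherever neither input was changed. By Fano's inequality,
$$I(M;Y^n)\le I(M;\tilde Y^n)+H(Y^n|\tilde Y^n)=o(n).$$
Thus only $(0,0)$ is achievable.

*Part (a), necessity.* For usable maps $\phi_i:\mathcal U_i^2\to\mathcal X_i^2$, let $\mu(\phi_1,\phi_2)$ be the law of the two output letters.

If $\mu$ is not constant, it takes different values at two pairs that differ in only one component. The corresponding user then has a binary-input memoryless channel of positive capacity. Use this channel for a sufficiently small positive fraction of the time, and send letters of minimum distortion otherwise. Both distortion levels are met, so the capacity region is nontrivial.

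Hence a trivial region forces $\mu$ to be constant. Comparing letterwise maps that differ at a single covertext letter shows that both embedders are masked.

Suppose that neither is inert. Then there are pairs $(u_1,u_2)$ and $(v_1,v_2)$ of positive probability, and letters usable for the respective covertext letters, such that
$$\Delta_1=W(\cdot|x_1,x_2)-W(\cdot|x_1',x_2)\ne0,\qquad\Delta_2=W(\cdot|z_1,z_2)-W(\cdot|z_1,z_2')\ne0.$$
Choose usable maps $\phi_1,\phi_1'$ that agree except at $(u_1,v_1)$, where they take the values $(x_1,z_1)$ and $(x_1',z_1)$. Choose usable maps $\phi_2,\phi_2'$ that agree except at $(u_2,v_2)$, where they take the values $(x_2,z_2)$ and $(x_2,z_2')$. In the following sum, all other covertext words cancel:
$$\mu(\phi_1,\phi_2)-\mu(\phi_1',\phi_2)-\mu(\phi_1,\phi_2')+\mu(\phi_1',\phi_2')=Q(u_1,u_2)\,Q(v_1,v_2)\,\Delta_1\otimes\Delta_2.$$
The right side is nonzero, which contradicts the constancy of $\mu$.

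*Part (b).* If both embedders are masked, changing a usable single-letter map at one point does not change the output law. All pairs of usable single-letter maps therefore give the same law $P_Y$. By averaging, so do all products $P_{X_1|U_1}P_{X_2|U_2}$ supported on usable letters.

A kernel as in (b) sends usable letters with probability one. Where $P(x_i|u_i,t_i)$ is undefined, let it be concentrated on a usable letter. Write $T=(T_1,T_2)$ and $U=(U_1,U_2)$. The right side of (3) equals $\mathbb E\log[P(T|Y)/P(T|U)]$. By Jensen's inequality, it is at most
$$\log\sum_{t,y}P(t|y)\sum_{u,x}Q(u)\,P(x_1|u_1,t_1)\,P(x_2|u_2,t_2)\,W(y|x),$$
where $y$ ranges over the support of $P_Y$. For each fixed $t$, the inner sum equals $P_Y(y)$. The whole expression is therefore $\log1=0$. $\square$
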